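\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage{algpseudocode,algorithm}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vo}{\mathbf{o}}
\newcommand{\chr}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tv}{TV}

\begin{document}

\title{\Large Which Generalizations of Submodularity Can Be Maximized?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the approximability of maximizing a non-negative function, given by a value oracle, from a class defined by an arbitrary set of fractional polymorphisms on a finite domain. Submodular, $k$-submodular, tree-submodular and lattice-submodular functions form such classes. For every class that is a core, as all of these are, there are only two possibilities. Either one fixed sampling algorithm, which makes no queries, achieves a constant ratio, or exponentially many queries are needed even to find a point of positive value. For rigid cores we give an explicit criterion separating the two cases, and we determine when the maximum can be found exactly.

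We also show that, for cores, efficient minimization implies approximate maximization. On the tractable side of the Thapper--\v{Z}ivn\'y dichotomy for minimization, a uniformly random assignment has expected value at least $16^{1-d}$ times the maximum, where $d$ is the domain size. Finally, for classes that are not cores, intermediate ratios occur, but there is still a dichotomy between inverse polynomial and exponentially small ratios.
\end{abstract}

\section{Introduction}

A function $f:\{0,1\}^n\to\mathbb R$ is \emph{submodular} if its average value at $\vx\wedge\mathbf y$ and $\vx\vee\mathbf y$ never exceeds its average value at $\vx$ and $\mathbf y$. Two algorithmic facts make this condition useful. Submodular functions can be minimized in polynomial time, and non-negative ones can be maximized to within a constant factor. A random point achieves the ratio $1/4$, and the best possible ratio is $1/2$~\cite{FMV,BFNS}.

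Many generalizations of submodularity arise by enlarging the domain and replacing $\wedge$ and $\vee$ with other operations. Let $D$ be a finite set. An $m$-ary \emph{fractional operation} is a probability distribution $\omega$ on operations $g:D^m\to D$. A function $f:D^n\to\mathbb R$ \emph{admits} $\omega$, and $\omega$ is a \emph{fractional polymorphism} of $f$~\cite{CCJ}, if
\begin{equation}\label{eq:fpol}
\E_{g\sim\omega} f\bigl(g(\vx^1,\ldots,\vx^m)\bigr)\ \le\ \frac1m\sum_{j=1}^m f(\vx^j)
\qquad\text{for all }\vx^1,\ldots,\vx^m\in D^n,
\end{equation}
where $g$ is applied coordinate-wise. Bisubmodularity, $k$-submodularity, skew bisubmodularity~\cite{HKP}, tree submodularity~\cite{Kol} and submodularity on a finite lattice all have this form.

Lov\'asz~\cite{Lov} asked which generalizations of submodularity retain its algorithmic properties. For minimization of explicitly given sums, Thapper and \v{Z}ivn\'y~\cite{TZ} gave a complete answer in terms of fractional polymorphisms. Ward and \v{Z}ivn\'y~\cite{WZ} took up the question for maximization. They showed that $k$-submodular functions have constant-factor approximations, and that a uniformly random partition already provides one for each fixed $k$. In this paper we treat all classes defined by inequalities of the form~\eqref{eq:fpol} at once.

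\subsection{Related work}

Maximization has so far been studied one class at a time. Iwata, Tanigawa and Yoshida~\cite{ITY} raised the ratio for $k$-submodular functions from $1/3$~\cite{WZ} to $1/2$, and gave constant ratios for skew bisubmodular functions. S.~Chen~\cite{SChen} recently showed that $k/(2k-1)$ cannot be exceeded, even for monotone $k$-submodular functions. Products of chains are treated in~\cite{GP,NRW}. We are not aware of an earlier classification. The known classifications of maximum constraint satisfaction problems~\cite{KSTW,Rag} concern sums of non-negative terms of bounded arity, for which a random assignment always gives a constant ratio. Here the function need not be a sum of this kind, and the existence of a constant ratio is the main issue.

We draw on three ideas from elsewhere. The graph of two-element minimizer sets of unary functions, and its connectivity, come from~\cite{TZ}. Our hardness condition is the $\alpha\beta$-projectivity by which Zhuk~\cite{Zhuk}, following H.~Chen's work on quantified constraints~\cite{HChen}, characterized the idempotent algebras whose powers need exponentially many generators. Its one-set version is a case of the cube term blockers of~\cite{MMM}. Lastly, writing an arbitrary point as a fixed combination of individually random points is the argument of Razborov and Rudich~\cite{RR} for formal complexity measures. The generation arguments of~\cite{Zhuk} lead only to inverse polynomial ratios, and for general classes nothing better is true (Section~\ref{sec:beyond}). The main new step is to show that for cores a \emph{bounded} number of random points suffices.

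\subsection{Contributions}

A class is a \emph{rigid core} if every element of $D$ is the unique minimizer of some unary function in the class. All of the classes named above are rigid cores.

In Section~\ref{sec:char} we prove that a rigid core either is \emph{split}, a condition that can be read off from its defining operations, or has a composite operation that can produce any desired value from random arguments whose individual distributions do not depend on that value.

In Section~\ref{sec:class} we deduce our main result, Theorem~\ref{thm:main}. Maximization over a rigid core is exactly solvable with $O(n)$ queries, or it is constant-factor approximable and APX-hard, or it has no non-trivial approximation with subexponentially many queries. There is no restriction on the domain size or on the number and arities of the fractional polymorphisms. A single algorithm that never queries the function gives a constant ratio whenever any algorithm with polynomially many queries does.

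In Section~\ref{sec:uniform} we determine the rigid cores for which a uniformly random assignment gives a constant ratio. We show that the ratio is at least $16^{1-|D|}$ for every core that satisfies the tractability condition of~\cite{TZ}. This covers strongly tree-submodular functions and submodular functions on powers of any finite lattice. We also show that no ratio independent of $D$ is possible.

In Section~\ref{sec:beyond} we extend the dichotomy between constant ratios and inapproximability to all cores, and prove a coarser dichotomy for all classes.

\section{Preliminaries}\label{sec:prelim}

Fix a finite set $D$ of size $d\ge2$ and a set $\Omega$ of fractional operations on $D$. Let $\F=\F(\Omega)$ be the class of all functions $D^n\to\mathbb R$, for $n\ge1$, that admit every $\omega\in\Omega$. It is immediate from~\eqref{eq:fpol} that $\F$ contains the constants and is closed under non-negative linear combinations, under permuting, identifying and adding variables, and under minimizing over a variable. The operations in the supports of members of $\Omega$ are called \emph{basic}. If they are all \emph{idempotent}, meaning that $g(a,\ldots,a)=a$ for every $a$, then $\F$ is also closed under fixing a variable to a value.

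An algorithm receives $n$ and a value oracle for a non-negative $n$-ary $f\in\F$. It has \emph{ratio} $\alpha$ if for every such $f$ its output $\vx$ satisfies $\E f(\vx)\ge\alpha\max f$. Unspecified constants may depend on $\Omega$, but not on $n$ or $f$. We write $\chr{P}$ for the indicator of a statement $P$.

\begin{definition}
The class $\F$ is a \emph{core} if for each $a\in D$ there is $f\in\F$ such that $a$ occurs in every minimizer of $f$. It is a \emph{rigid core} if for each $a\in D$ there is a unary $u_a\in\F$ whose only minimizer is $a$.
\end{definition}

This is the notion of core used in~\cite{HKP,TZ}. For $k$-submodular and strongly tree-submodular functions, $u_a$ can be taken to be the distance from $a$ in the underlying star or tree. On a lattice we can take $u_a(x)=\chr{x\not\le a}+\chr{x\not\ge a}$. In a rigid core every basic operation is idempotent, as we see by applying~\eqref{eq:fpol} to $u_a$ and $a,\ldots,a$.

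A \emph{term} is an operation obtained from projections and basic operations by composition.

\begin{lemma}\label{lem:term}
For every $m$-ary term $t$ there is a constant $C_t$ such that every non-negative $f\in\F$, of any arity, satisfies $f(t(\vx^1,\ldots,\vx^m))\le C_t\sum_j f(\vx^j)$ for all $\vx^1,\ldots,\vx^m$.
\end{lemma}
\begin{proof}
For a projection take $C_t=1$. If $t=g(t_1,\ldots,t_r)$ with $\omega(g)>0$ and $\omega\in\Omega$, then~\eqref{eq:fpol} and non-negativity allow $C_t=\sum_i C_{t_i}/(r\,\omega(g))$.
\end{proof}

For an operation $t$ and a set $A\subseteq D$, let $\pr_jt^{-1}(A)=\{x_j: t(x)\in A\}$. Coordinate $j$ of $t$ \emph{guards} $A$ if $t(x)\in A$ implies $x_j\in A$. When $t$ is idempotent, $\pr_jt^{-1}(A)$ contains $A$, and the containment is strict unless $j$ guards $A$.

\begin{definition}
Let $\F$ be a rigid core.
\begin{itemize}
\item A set $A\subseteq D$ is \emph{guarded} if every basic operation has a coordinate that guards $A$.
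\item $\F$ is \emph{split} if there are disjoint nonempty sets $A,B\subseteq D$ such that every basic operation has a coordinate that guards both $A$ and $B$.
\item Let $E$ be the set of values that are the unique \emph{maximizer} of some unary function in $\F$. Then $\F$ is \emph{separable} if the restriction of every $n$-ary $f\in\F$ to $E^n$ is a sum of functions of one variable.
\end{itemize}
\end{definition}

For finite $\Omega$, whether $\F$ is split is decided by trying at most $3^d$ pairs $(A,B)$ against the operation tables.

A pair of distinct values $\{a,b\}$ is an \emph{edge} if it is the set of minimizers of a unary function in $\F$. The following lemma shows that the edges of a rigid core form a connected graph on $D$ (compare~\cite{TZ}). We state it abstractly because we shall also use it for maximizers.

\begin{lemma}\label{lem:conn}
Let $V$ be a set of real functions on a finite set $X$ that is closed under non-negative linear combinations. Suppose that each $a\in X$ is the unique minimizer of some $u_a\in V$. Then for every partition of $X$ into nonempty sets $A$ and $B$, some member of $V$ has exactly two minimizers, one in $A$ and one in $B$.
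\end{lemma}
\begin{proof}
Choose $w\in V$ whose set $M$ of minimizers meets both $A$ and $B$ and is as small as possible; the zero function is a candidate. Let $a\in M\cap A$ and $b\in M\cap B$. By continuity there is $\lambda\in(0,1)$ such that $w'=(1-\lambda)u_a+\lambda u_b$ has the same minimum on $M\cap A$ as on $M\cap B$. For small $\epsilon>0$, the minimizers of $w+\epsilon w'$ are the minimizers of $w'$ within $M$. These meet both parts, so $w'$ is constant on $M$ by the choice of $w$. Hence $a$ is the unique maximizer of $u_b$ on $M$. As $a$ was arbitrary, $|M\cap A|=1$. By symmetry $|M\cap B|=1$.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\{a,b\}$ be an edge of a rigid core, let $\omega\in\Omega$ be $m$-ary, and let $x\in\{a,b\}^m$. Then $g(x)\in\{a,b\}$ for all $g\in\supp\omega$, and $\Pr_{g\sim\omega}[g(x)=a]=|\{j:x_j=a\}|/m$.
\end{lemma}
\begin{proof}
For the first claim, apply~\eqref{eq:fpol} to a unary function with minimizers $\{a,b\}$. Applying~\eqref{eq:fpol} to $u_a$ then bounds the probability from below, and applying it to $u_b$ bounds it from above.
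\end{proof}

\begin{lemma}\label{lem:guard}
Let $A$ be a nonempty proper guarded subset of $D$ in a rigid core. Then every term has at most one coordinate that guards $A$. Moreover, if $\omega\in\Omega$ is $m$-ary and $g\sim\omega$, then the coordinate of $g$ that guards $A$ is uniformly distributed on $\{1,\ldots,m\}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:conn} there is an edge $\{a,b\}$ with $a\in A$ and $b\notin A$. For each $g\in\supp\omega$ choose a coordinate $j(g)$ that guards $A$. For $x\in\{a,b\}^m$, the event $g(x)=a$ implies the event $x_{j(g)}=a$. Taking $x$ with a single $a$, in position $j$, Lemma~\ref{lem:mass} gives $\Pr[j(g)=j]\ge1/m$. Thus $j(g)$ is uniform.

It follows that the two events have equal probability for every $x\in\{a,b\}^m$, so they coincide. Every basic operation therefore acts on $\{a,b\}$ as a projection, and so does every term. If a term acts as projection $\ell$, it maps the tuple with $a$ in position $\ell$ and $b$ elsewhere to $a$. Hence no coordinate other than $\ell$ guards $A$.
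\end{proof}

\section{Characterization of Split Classes}\label{sec:char}

Let $\Delta$ be the set of probability distributions on $D$, and let $\tv$ denote total variation distance. For a distribution $\mu$ on $D^m$ we write $\mu_j$ for its $j$th marginal, and $t(\mu)$ for its image under an $m$-ary operation $t$.

An $m$-ary term $t$ is \emph{masking} if there are distributions $\mu^a$ on $t^{-1}(a)$, for $a\in D$, such that for each $j$ the marginal $\mu^a_j$ does not depend on $a$. For example, $(x_1\wedge x_2)\vee(x_3\wedge x_4)$ is masking on $\{0,1\}$: take $\mu^1$ uniform on $\{1100,0011\}$ and $\mu^0$ uniform on $\{1010,0101\}$.

\begin{theorem}\label{thm:mask}
A rigid core has a masking term if and only if it is not split.
\end{theorem}

One direction is easy. If $A$ and $B$ split $\F$, then by induction on composition every term has a coordinate $j$ that guards both. For $a\in A$ and $b\in B$, the marginals $\mu^a_j$ and $\mu^b_j$ then have disjoint supports.

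For the rest of this section, $\F$ is a rigid core that is not split. We use two constructions, which rely only on idempotence.

\paragraph{Substitution.} Given an $m$-ary term $t$ and terms $t_1,\ldots,t_m$, let $s=t(t_1,\ldots,t_m)$, where the $t_j$ use disjoint blocks of variables. If $A_j=\pr_jt^{-1}(A)$ and $i$ is a variable in block $j$, then
\begin{equation}\label{eq:subst}
\pr_i s^{-1}(A)\ \supseteq\ \pr_i t_j^{-1}(A_j).
\end{equation}
Indeed, a tuple in $t_j^{-1}(A_j)$ extends to a tuple in $s^{-1}(A)$ that is constant on each of the other blocks.

Distributions can be substituted too. Suppose that $\mu$ is a distribution on $D^m$, and that $\alpha^j$ is a distribution with $t_j(\alpha^j)=\mu_j$ for each $j$. Draw $y\sim\mu$, and then draw block $j$ from $\alpha^j$ conditioned on $t_j$ taking the value $y_j$. In the resulting distribution, which we call the \emph{lift} of $\mu$, block $j$ has distribution $\alpha^j$. Its image under $s$ is $t(\mu)$.

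\paragraph{Product.} Let $t*t'=t(t',\ldots,t')$, and view its argument as a matrix $(x_{ij})$ whose rows are the blocks. The matrix $x_{ij}=y_i$ is mapped to $t(y)$, and the matrix $x_{ij}=z_j$ is mapped to $t'(z)$. In particular,
\begin{equation}\label{eq:prod}
\pr_{ij}(t*t')^{-1}(A)\ \supseteq\ \pr_it^{-1}(A)\cup\pr_j{t'}^{-1}(A).
\end{equation}

Call a term $t$ \emph{mixing} if $\pr_jt^{-1}(a)\cap\pr_jt^{-1}(b)\ne\emptyset$ for all $a,b\in D$ and all $j$. The first lemma is a form of Zhuk's criterion~\cite[Theorem~2]{Zhuk}, for which we give a direct proof.

\begin{lemma}\label{lem:mix}
There is a mixing term.
\end{lemma}
\begin{proof}
We show that for all nonempty $A,B\subseteq D$ there is a term $t$ such that $\pr_jt^{-1}(A)$ meets $\pr_jt^{-1}(B)$ for every $j$. We use downward induction on $|A|+|B|$. If $A$ meets $B$, take the unary identity. Otherwise some basic operation $g$ has no coordinate guarding both sets. For each $j$, the sets $A_j=\pr_jg^{-1}(A)$ and $B_j=\pr_jg^{-1}(B)$ then satisfy $|A_j|+|B_j|>|A|+|B|$. Let $t_j$ be the term for $(A_j,B_j)$. By~\eqref{eq:subst}, $g(t_1,\ldots,t_m)$ works for $(A,B)$.

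By~\eqref{eq:prod}, the product of the terms for all pairs of singletons is mixing.
\end{proof}

A mixing term makes marginals overlap, and we need to make them equal. For $\epsilon\ge0$, let $K_\epsilon$ be the set of pairs $(p,q)\in\Delta^2$ that have a \emph{witness}: a term $t$ and distributions $\mu,\nu$ with
\[
t(\mu)=p,\qquad t(\nu)=q,\qquad \tv(\mu_j,\nu_j)\le\epsilon\quad\text{for all }j.
\]
Write $K=K_0$. The identity term shows that $(p,q)\in K_\epsilon$ when $\tv(p,q)\le\epsilon$. Substituting witnesses and lifting shows that, for every term $t$,
\begin{equation}\label{eq:comp}
(\mu_j,\nu_j)\in K_\epsilon\ \text{ for all }j\quad\Longrightarrow\quad (t(\mu),t(\nu))\in K_\epsilon .
\end{equation}
For $p\in\Delta$, let $p^t$ be the distribution obtained by drawing $a\sim p$ and then a uniform element of $t^{-1}(a)$. Thus $t(p^t)=p$.

We prove $K=\Delta^2$ in two steps, beginning with the interior.

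\begin{lemma}\label{lem:interior}
If $p$ and $q$ both have support $D$, then $(p,q)\in K$.
\end{lemma}
\begin{proof}
We first show that $K_\epsilon=\Delta^2$ for every $\epsilon>0$. Let $t$ be an $m$-ary mixing term and let $\gamma=d^{-m}$. The map $p\mapsto(p^t)_j$ is given by a stochastic matrix. Any two of its rows put mass at least $\gamma$ on a common value, so
\[
\tv\bigl((p^t)_j,(q^t)_j\bigr)\le(1-\gamma)\tv(p,q).
\]
By~\eqref{eq:comp} and induction on $h$, every pair at distance at most $\epsilon(1-\gamma)^{-h}$ lies in $K_\epsilon$. For large $h$ this includes all pairs.

Next we show that $K$ is dense in $\Delta^2$. Take any pair $(p,q)$, and a witness $(s,\mu,\nu)$ of its membership in $K_\epsilon$. Since $\tv(\mu_j,\nu_j)\le\epsilon$, there are $\alpha_j,\beta_j\in\Delta$ with $\mu_j+\epsilon\alpha_j=\nu_j+\epsilon\beta_j$. The distributions
\[
\frac{\mu+\epsilon\bigotimes_j\alpha_j}{1+\epsilon}\qquad\text{and}\qquad\frac{\nu+\epsilon\bigotimes_j\beta_j}{1+\epsilon}
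\]
have equal marginals. Their images under $s$ are within distance $\epsilon$ of $p$ and $q$.

Finally, $K$ is convex. Witnesses that use $t$ and $t'$ can both be turned into witnesses that use $t*t'$, by means of the matrices $x_{ij}=y_i$ and $x_{ij}=z_j$. Witnesses that use the same term can be averaged. A convex set in finite dimension contains the relative interior of its closure, and the lemma follows.
\end{proof}

The passage to the boundary is where we use the uniqueness of guards.

\begin{lemma}\label{lem:boundary}
$K=\Delta^2$.
\end{lemma}
\begin{proof}
Let $(p,q)\in\Delta^2$, let $A=\supp p\cap\supp q$, and let $t$ be a mixing term. We use downward induction on $|A|$. The case $A=D$ is Lemma~\ref{lem:interior}, so assume $A\ne D$.

If $A$ is empty, then the supports of $(p^t)_j$ and $(q^t)_j$ meet for every $j$, because $t$ is mixing. The induction hypothesis and~\eqref{eq:comp} give $(p,q)\in K$.

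If $A$ is nonempty and not guarded, let $g$ be a basic operation with no coordinate guarding $A$. For every $j$, the supports of $(p^g)_j$ and $(q^g)_j$ both contain $\pr_jg^{-1}(A)\supsetneq A$. We conclude in the same way.

Suppose now that $A$ is nonempty and guarded. By Lemma~\ref{lem:guard} there is a coordinate $\ell$ such that no other coordinate of $t$ guards $A$. Let $\sigma$ be uniform on $t^{-1}(A)$. The support of $t(\sigma)$ is $A$, so for small $\eta>0$ there are $p',q'\in\Delta$ with
\[
p=\eta\,t(\sigma)+(1-\eta)p',\qquad q=\eta\,t(\sigma)+(1-\eta)q'.
\]
For all $a,b\in D$ choose $x^{ab}\in t^{-1}(a)$ and $y^{ab}\in t^{-1}(b)$ that agree in coordinate $\ell$. Let $\mu'$ and $\nu'$ be the distributions of $x^{ab}$ and $y^{ab}$ when $(a,b)\sim p'\otimes q'$, and put
\[
\mu=\eta\sigma+(1-\eta)\mu',\qquad \nu=\eta\sigma+(1-\eta)\nu'.
\]
Then $t(\mu)=p$ and $t(\nu)=q$. We have $\mu_\ell=\nu_\ell$, so $(\mu_\ell,\nu_\ell)\in K$. For $j\ne\ell$, the supports of $\mu_j$ and $\nu_j$ both contain $\pr_jt^{-1}(A)\supsetneq A$, so $(\mu_j,\nu_j)\in K$ by induction. Now~\eqref{eq:comp} gives $(p,q)\in K$.
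\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mask}]
We show by induction on $|I|$ that for every nonempty $I\subseteq D$ there are a term $t$ and distributions $\mu^a$ on $t^{-1}(a)$, for $a\in I$, with common marginals $p_1,\ldots,p_m$. For $|I|=1$ take the identity.

To add a value $c$, let $\delta_c$ be the point mass at $c$, and let $\mu^c$ be the point mass at $(c,\ldots,c)$. Lemma~\ref{lem:boundary} provides a witness $(t_j,\alpha^j,\beta^j)$ for $(p_j,\delta_c)\in K$. Pass to the term $t(t_1,\ldots,t_m)$. Lift each $\mu^a$ with $a\in I$ using the $\alpha^j$, and lift $\mu^c$ using the $\beta^j$. All of these lifts have the same marginals, because $\alpha^j$ and $\beta^j$ do.
\end{proof}

Idempotence alone would not suffice for this theorem. The operation $\vee$ on $\{0,1\}$ is mixing, but no composition of it is masking, since the value $0$ forces every argument that matters to be $0$.

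\section{The Classification}\label{sec:class}

The algorithm below chooses a distribution on $D$ at random and then draws all coordinates independently from it. It uses neither $f$ nor $\Omega$.

\begin{algorithm}[h] Oblivious Sampling
\begin{algorithmic}
\State Choose an integer $N\ge1$, taking each value with probability $2^{-N}$.
\State Choose a list $a_1,\ldots,a_N$ of independent uniform elements of $D$.
\State For $i=1,\ldots,n$ independently, let $x_i$ be a uniformly random entry of the list.
\State \Return $\vx$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Every rigid core $\F$ falls into exactly one of the following cases.
\begin{enumerate}
\item[\rm(i)] $\F$ is separable. Then a maximizer can be found with at most $dn$ queries.
\item[\rm(ii)] $\F$ is neither separable nor split. Then for some $\epsilon>0$ it is NP-hard to achieve ratio $1-\epsilon$, even for explicitly given sums of one non-negative binary function from $\F$.
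\item[\rm(iii)] $\F$ is split. Then every randomized algorithm making at most $Q$ queries has ratio at most $(Q+1)2^{-n}$.
\end{enumerate}
In cases {\rm(i)} and {\rm(ii)}, Oblivious Sampling has a positive ratio independent of $n$.
\end{theorem}

The conclusions of (i) and (iii) are incompatible, so the cases are disjoint once those conclusions are proved.

\subsection{Analysis of the sampling algorithm}\label{sec:sampling}

Suppose that $\F$ is not split. Let $t$ be an $m$-ary masking term, with distributions $\mu^a$ and common marginals $p_1,\ldots,p_m$. The requirements on the $\mu^a$ form a linear system with rational coefficients, so we may take each $p_j$ to be rational.

Let $\vo$ maximize $f$. Independently for each $i$, draw $(x^1_i,\ldots,x^m_i)$ from $\mu^{o_i}$. Then $t(\vx^1,\ldots,\vx^m)=\vo$ always, while $\vx^j$ has the product distribution $p_j^{\otimes n}$. Taking expectations in Lemma~\ref{lem:term} gives
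\begin{equation}\label{eq:sample}
f(\vo)\ \le\ C_t\sum_{j=1}^m\ \E_{\vx\sim p_j^{\otimes n}}f(\vx).
\end{equation}
Each $p_j$ is the empirical distribution of the algorithm's list with probability at least some $\rho>0$ that does not depend on $n$. Since $f\ge0$, the algorithm has ratio at least $\rho/(mC_t)$.

\subsection{Analysis of split classes}\label{sec:split}

Suppose that $A$ and $B$ split $\F$. For $S\subseteq\{1,\ldots,n\}$ let
\[
N_S(\vx)=\prod_{i\in S}\chr{x_i\in A}\prod_{i\notin S}\chr{x_i\in B}.
\]
If coordinate $j(g)$ of $g$ guards both sets, then $N_S(g(\vx^1,\ldots,\vx^m))\le N_S(\vx^{j(g)})$. By Lemma~\ref{lem:guard}, $j(g)$ is uniform when $g\sim\omega\in\Omega$. Hence $N_S\in\F$.

The $2^n$ functions $N_S$ have maximum $1$ and disjoint supports. Fix the random choices of an algorithm and answer all of its queries with $0$. Its queries and its output meet the supports of at most $Q+1$ of the $N_S$. On every other $N_S$ it runs in the same way and returns a point of value $0$. Averaging over $S$ and the random choices proves~(iii).

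\subsection{Analysis of exact maximization}

Every unary $u\in\F$ has a maximizer in $E$. To see this, consider the unary $w\in\F$ all of whose maximizers maximize $u$, and choose one with the fewest maximizers. If it had two, say $a$ and $b$, then $w+\epsilon u_a$ would be a better choice for small $\epsilon>0$. Since $\F$ is closed under fixing variables, we can change coordinates one at a time to see that every $f\in\F$ attains its maximum on $E^n$. In the separable case we may therefore fix a point of $E^n$ and optimize each coordinate separately over $E$. This proves~(i).

Suppose that $\F$ is not separable. A function on $E^n$ whose mixed second differences all vanish is a sum of functions of one variable. So, by fixing variables, we obtain a binary $\phi\in\F$ and values $a,a'\in E$ and $c,c'\in D$ with
\begin{equation}\label{eq:mixed}
\phi(a,c')-\phi(a,c)\ \ne\ \phi(a',c')-\phi(a',c).
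\end{equation}
We now choose these values more carefully. Partition $E$ into a level set of $x\mapsto\phi(x,c')-\phi(x,c)$ and its complement, and apply Lemma~\ref{lem:conn} to the negated unary functions of $\F$, restricted to $E$. This lets us assume, keeping~\eqref{eq:mixed}, that the maximizers within $E$ of some unary $w\in\F$ are exactly $a$ and $a'$. Applying the lemma on $D$ to a level set of $y\mapsto\phi(a,y)-\phi(a',y)$, we may also assume that $\{c,c'\}$ is an edge. Let $u\in\F$ be non-negative and vanish exactly on this edge.

Put $\beta(x)=\phi(x,c')-\phi(x,c)$. Adding a non-negative multiple of $u_c(y)$ or $u_{c'}(y)$ to $\phi$ shifts $\beta$ by any desired constant. After scaling, and possibly exchanging $a$ and $a'$, we can thus arrange that $\beta(a)=1$ and $\beta(a')=-1$. For large $M$, the class $\F$ contains
\[
h(x,x')=\min_y\bigl[\phi(x,y)+\phi(x',y)+Mu(y)\bigr]=\phi(x,c)+\phi(x',c)+\min\{0,\beta(x)+\beta(x')\}.
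\]
On $\{a,a'\}^2$ the last summand equals $\chr{x\ne x'}-\chr{x=a'}-\chr{x'=a'}$. So on this set $h(x,x')=\chr{x\ne x'}+v(x)+v(x')$ for some function $v$.

We make three adjustments to $h$. First, add the same non-negative multiple of $u_a$ or $u_{a'}$ in both variables, so that $v(a)=v(a')$. Second, add a large multiple of $w(x)+w(x')$, so that $h(x,x')\le h(a,x')$ for all $x\in E\setminus\{a,a'\}$ and all $x'$. Third, add a constant so that $h\ge0$. The result is a symmetric function in $\F$ that equals $\kappa+\chr{x\ne x'}$ on $\{a,a'\}^2$, for some $\kappa\ge0$.

Given a graph with $e$ edges, sum $h(x_i,x_j)$ over its edges $ij$. This sum attains its maximum on $E^n$, and hence on $\{a,a'\}^n$. Its maximum is therefore $\kappa e$ plus the size of a maximum cut. A maximum cut has at least $e/2$ edges, so a $(1-\epsilon)$-approximation determines its size to within a factor $1-(2\kappa+1)\epsilon$. For small $\epsilon$ this is NP-hard~\cite{Has}. This proves~(ii) and completes the proof of Theorem~\ref{thm:main}.\qed

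\medskip
The next example shows that the boundary for maximization differs from the boundary for minimization, and that non-uniform sampling can be necessary.

\begin{example}\label{ex:biased}
Let $D=\{0,1,2\}$. Let $g$ and $g'$ be the binary operations that return their first argument, except that $g(0,2)=2$ and $g'(2,0)=1$. Let $\omega$ choose $g$ with probability $1/3$ and $g'$ with probability $2/3$, and then swap the arguments with probability $1/2$. A unary function admits $\omega$ exactly when $2u(1)\le u(0)+u(2)$. So $\F(\{\omega\})$ is a rigid core with edges $\{0,1\}$ and $\{1,2\}$.

On both edges $g$ and $g'$ act as the first projection, so their second coordinates guard no nonempty proper set. A guarded set that contains $1$ must therefore contain $2$, and one that contains $2$ must contain $0$. All nonempty guarded sets contain $0$. Thus the class is not split, and Oblivious Sampling has a constant ratio.

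However, $\{0\}$ is guarded. As in Section~\ref{sec:split}, the class contains the indicator of $(0,\ldots,0)$, on which a uniformly random point has ratio $3^{-n}$. Minimization is NP-hard, because minimizing $\sum_i x_i+2\sum_{ij}\chr{x_i=x_j=0}$, with $ij$ ranging over the edges of a graph, finds a minimum vertex cover.
\end{example}

\section{The Uniform Random Algorithm}\label{sec:uniform}

We now study the algorithm that returns a uniformly random point of $D^n$.

\begin{theorem}\label{thm:uniform}
For a rigid core, the uniform random algorithm has a positive constant ratio if no nonempty proper subset of $D$ is guarded. Otherwise its ratio is at most $(1-1/d)^n$.
\end{theorem}
\begin{proof}
If a nonempty proper set $A$ is guarded, then the indicator of $A^n$ lies in $\F$, as in Section~\ref{sec:split}. This gives the upper bound.

Assume there is no such set. For every nonempty $A$ there is then a term $t$ with $\pr_jt^{-1}(A)=D$ for all $j$. This follows by downward induction on $|A|$: for $A=D$ use the identity, and otherwise substitute into a basic operation with no coordinate guarding $A$ and use~\eqref{eq:subst}. By~\eqref{eq:prod}, a single $m$-ary term $t$ has this property for all singletons.

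Let $L\subseteq\Delta$ be the set of all $s(\mu)$, where $s$ is a term and every marginal of $\mu$ is uniform. The product construction shows that $L$ is convex. To show that it is dense, fix $p\in\Delta$ and $\epsilon>0$. Choose $v\in D$ uniformly, and label a complete $m$-ary tree of depth $h$ from the top as follows. The root receives an independent sample from $p$. A node labelled $v$ passes $v$ to all of its children. A node labelled $a\ne v$ passes them a uniform tuple from $t^{-1}(a)$. Each leaf differs from $v$ with probability at most $(1-d^{-m})^h$, which is at most $\epsilon$ for large $h$.

The distribution $\mu$ of the leaves thus satisfies $\mu_j(a)\le1/d+\epsilon$ for all $j$ and $a$, and its image under the $h$-fold product of $t$ is $p$. Define $\alpha_j\in\Delta$ by $\alpha_j(a)=(1/d+\epsilon-\mu_j(a))/(d\epsilon)$. Then $(\mu+d\epsilon\bigotimes_j\alpha_j)/(1+d\epsilon)$ has uniform marginals, and its image is within distance $d\epsilon$ of $p$. Hence $L$ is dense, and so it contains every distribution of full support. For any $p\in\Delta$ the marginals of $p^t$ have full support, and lifting shows that $p\in L$.

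Since $\F$ is not split, it has a masking term. Its common marginals lie in $L$, so by substitution and lifting we obtain a masking term whose marginals are all uniform. Now apply~\eqref{eq:sample}.
\end{proof}

A binary fractional operation is \emph{symmetric} if every operation in its support is commutative. In the presence of such an operation we can give a ratio that depends only on $d$.

\begin{theorem}\label{thm:sym}
Let $\F(\Omega)$ be a rigid core, and suppose that $\Omega$ contains a binary symmetric fractional operation $\omega$. Then the uniform random algorithm has ratio at least $16^{1-d}$.
\end{theorem}
\begin{proof}
Fix $g_0\in\supp\omega$. Identify each edge $\{a,b\}$ with $\{0,1\}$ so that $g_0(a,b)$ is identified with $0$. We claim that every $f\in\F$ is submodular on every product of edges. By fixing variables, it suffices to check this for binary $f$. Apply $g\sim\omega$ to the points $(0,1)$ and $(1,0)$. By Lemma~\ref{lem:mass} both coordinates of the result are uniform. So for some $r$ it equals each of $(0,0)$ and $(1,1)$ with probability $r$, and each of the other two points with probability $1/2-r$. Moreover $r\ge\omega(g_0)>0$. Inequality~\eqref{eq:fpol} now reduces to $f(0,0)+f(1,1)\le f(0,1)+f(1,0)$, as claimed.

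Call a Markov transition on $D$ \emph{lazy} if it moves only along edges and stays at each value with probability at least $1/2$. Let $f\in\F$ be non-negative, and let $\vx'$ be obtained from $\vx$ by applying lazy transitions, possibly different ones, independently to the coordinates. We can generate $\vx'$ by first selecting at random, for each $i$, either an edge containing $x_i$ or the set $\{x_i\}$, and then taking a uniform point in the product of these sets. A uniform point of a cube achieves, in expectation, a quarter of the maximum of any non-negative submodular function~\cite{FMV}. Hence $\E f(\vx')\ge f(\vx)/4$.

It remains to take any point mass to the uniform distribution on $D$ by $2(d-1)$ lazy transitions. Doing so in every coordinate, starting from a maximizer, proves the theorem. Since the edge graph is connected, it suffices to pass in two transitions from the uniform distribution on a connected set $S$ of size $s$ to the uniform distribution on a connected set $S\cup\{v\}$.

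Take a spanning tree of $S\cup\{v\}$ rooted at $v$, and let $n_a\le s$ be the size of the subtree rooted at $a\in S$. In each of the two transitions, send mass $n_a/(2s(s+1))$ from each $a\in S$ to its parent. Each transition lowers the mass of $a$ by $1/(2s(s+1))$, so this mass falls from $1/s$ to $1/(s+1)$. The amount sent is at most $1/(2(s+1))$, and hence at most half of the mass present. Both transitions are therefore lazy.
\end{proof}

Let $\Gamma$ be a finite set of rational-valued functions on $D$, and let $\mathrm{VCSP}(\Gamma)$ be the problem of minimizing explicit sums of functions from $\Gamma$. The set $\Gamma$ is a core if for each $a\in D$ some such sum has $a$ in every minimizer. Thapper and \v{Z}ivn\'y prove that for a core $\Gamma$, either $\mathrm{VCSP}(\Gamma)$ is NP-hard or $\Gamma$ admits a binary idempotent symmetric fractional polymorphism $\omega$~\cite[Theorem~5, Lemma~2, Proposition~3]{TZ}. Their Proposition~3 also provides the functions $u_a$ by fixing variables, taking sums and minimizing, so in the second case $\F(\{\omega\})$ is a rigid core. Theorem~\ref{thm:sym} now gives the following.

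\begin{corollary}\label{cor:tz}
Let $\Gamma$ be a core such that $\mathrm{VCSP}(\Gamma)$ is not NP-hard. Then a uniformly random point has expected value at least $16^{1-d}\max f$ for every non-negative $f$, of any arity, that admits the fractional polymorphisms of $\Gamma$.
\end{corollary}

For $k$-submodular functions, other algorithms achieve a ratio independent of the domain size~\cite{WZ}. This does not extend to all the classes of Theorem~\ref{thm:sym}.

\begin{example}\label{ex:label}
Let $D=L\cup\{0\}\cup R$, where $|L|=|R|=k$. Order $D$ so that $L$ is an antichain above $0$ and $R$ is an antichain below $0$. Let $\sqcap$ and $\sqcup$ return the minimum and maximum of comparable arguments, and $0$ otherwise. Give each operation weight $1/2$. Distances in the star centred at $0$ show that the resulting class is a rigid core.

For $a\in L$ and $b\in R$, the class contains $\chr{x=a}\chr{y=b}$. Indeed, if $\sqcap$ maps two pairs to $(a,b)$, then both first coordinates are $a$ and at least one second coordinate is $b$. The dual statement holds for $\sqcup$. So at least as many inputs as outputs equal $(a,b)$.

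Sums of these functions encode all two-prover games with $k$ answers. By the PCP theorem and parallel repetition~\cite{Raz}, for every $\epsilon>0$ there is a $k$ for which ratio $\epsilon$ is NP-hard to achieve.
\end{example}

\section{Beyond Rigid Cores}\label{sec:beyond}

We first remove the assumption of rigidity.

\begin{theorem}\label{thm:core}
Let $\F$ be a core. Either Oblivious Sampling has a positive constant ratio, or every randomized algorithm making at most $Q$ queries has ratio at most $d!\,(Q+1)2^{-n}$.
\end{theorem}
\begin{proof}
For each $a\in D$ choose $f_a\in\F$ with $a$ in every minimizer, and choose a minimizer $\mathbf s^a$. Regard $z\in D^D$ as a map, and let $P(z)=\sum_a f_a(z(\mathbf s^a))$. Then $P\in\F$. The identity minimizes every summand, so every minimizer of $P$ does too, and is therefore a permutation.

Let $\Omega'$ consist of all fractional operations with idempotent support that are admitted by every member of $\F$, and put $\F'=\F(\Omega')\supseteq\F$. Fixing $z_b=b$ for all $b\ne a$ in $P$ gives a unary function in $\F'$ with unique minimizer $a$. So $\F'$ is a rigid core. If it is not split, Theorem~\ref{thm:main} gives the first alternative.

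Suppose that $\F'$ is split. For a basic operation $g$ of $\Omega$, put $\hat g(a)=g(a,\ldots,a)$. Inequality~\eqref{eq:fpol} with equal inputs gives $\E_{g\sim\omega}f(\hat g(\vx))\le f(\vx)$ for $f\in\F$. Applied to $P$ at the identity, this shows that each $\hat g$ is a permutation. Let $G$ be the group they generate. The same inequality shows that the minimizers of $f$ within a $G$-orbit are closed under every $\hat g$. Hence every $f\in\F$ is $G$-invariant.

A $G$-invariant function admits $\omega\in\Omega$ if and only if it admits the distribution of the idempotent operation $\hat g^{-1}\circ g$ for $g\sim\omega$. It follows that $\F$ consists exactly of the $G$-invariant members of $\F'$. Also $\Omega'$ is closed under conjugation by $G$, so $f\in\F'$ implies $f\circ\pi\in\F'$ for $\pi\in G$. Thus, with $N_S\in\F'$ as in Section~\ref{sec:split}, the functions $\sum_{\pi\in G}N_S\circ\pi$ belong to $\F$. Each point is in the support of at most $d!$ of them, and the argument of that section applies.
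\end{proof}

For arbitrary classes we obtain a coarser dichotomy. Its proof is a quantitative version of the argument in~\cite{Zhuk}.

\begin{theorem}\label{thm:general}
For every $\Omega$, either a deterministic algorithm with $n^{O(1)}$ non-adaptive queries has ratio $n^{-O(1)}$, or every randomized algorithm making at most $Q$ queries has ratio at most $(Q+1)2^{-cn}$, for some $c>0$ and all large $n$.
\end{theorem}
\begin{proof}
Let $Z_m$ be the set of $\vx\in D^{2m+d}$ such that $x_{2i-1}=x_{2i}$ for some $i\le m$.

Suppose first that for every $m$ some non-negative, non-zero function in $\F$ of arity $2m+d$ vanishes on $Z_m$. Permute its first $2m$ variables at random, adding a dummy variable if the parity of $n$ requires it. A fixed point can have positive value only if a random perfect matching on these $2m$ positions joins no two equal entries. Some value occupies $s\ge2m/d$ of the positions. Reveal the partners of these positions one at a time. As long as no two have been matched, each of the first $\lfloor s/2\rfloor$ steps matches two of them with probability at least $(s/2)/(2m)\ge1/(2d)$. The point thus has positive value with probability at most $(1-1/(2d))^{\lfloor m/d\rfloor}$. A union bound over the run in which all answers are $0$ gives the second alternative.

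Otherwise, fix an $m$ for which there is no such function. The non-negative members of $\F$ with arity $2m+d$ and maximum $1$ form a compact set. So there is a constant $C$ such that $\max f'\le C\max_{Z_m}f'$ for every non-negative $f'\in\F$ of this arity.

A \emph{switch} of $\vx\in D^n$ is an index $i$ with $x_i\ne x_{i+1}$. Let $R=2d^2m$, and suppose that $\vx$ has $r\ge R$ switches. Group its maximal constant runs into at least $r/2$ disjoint consecutive pairs. At least $r/(2d^2)$ of these carry the same ordered pair of values. Divide those into $m$ groups, each of size at least $\lfloor r/R\rfloor\ge r/(2R)$. Now identify variables of $f$ as follows. The first runs of the pairs in group $i$ become variable $2i-1$, and the second runs become variable $2i$. Every other run becomes one of the last $d$ variables, according to its value.

The resulting function $f'$ takes the value $f(\vx)$, so some point of $Z_m$ has value at least $f(\vx)/C$. The corresponding point of $D^n$ has at most $(1-1/(2R))r$ switches. After $O(\log n)$ repetitions, starting from a maximizer, we reach a point with fewer than $R$ switches and value at least $n^{-O(1)}\max f$. The algorithm queries all $O(n^R)$ such points and returns the best.
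\end{proof}

The following example shows that Theorem~\ref{thm:core} is false without the core assumption.

\begin{example}
On $\{0,1\}$, give weight $1/2$ each to $\vee$ and to the constant binary operation $0$. In set notation the class is defined by $f(X\cup Y)+f(\emptyset)\le f(X)+f(Y)$. The best set of size at most one gives ratio $1/n$.

For the converse, let $\ell=\log_2^2n$ and let $S$ be a uniformly random set. Put $f(\emptyset)=0$, put $f(X)=\max\{1,|X|/\ell\}$ for nonempty $X\subseteq S$, and put $f(X)=1$ otherwise. This function is in the class, and its maximum is at least $n/(4\ell)$ except with exponentially small probability. A fixed nonempty set has a value other than $1$ with probability at most $2^{-\ell}$. The best ratio with polynomially many queries is therefore $n^{-1+o(1)}$.
\end{example}

\section{Conclusion}

The success of random assignments for submodular and $k$-submodular functions is an instance of a general rule. For a core defined by fractional polymorphisms, polynomially many queries can improve on oblivious sampling by more than a constant factor only when the ratio they achieve is itself exponentially small.

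We have not determined the optimal constants, and three questions remain open. First, Example~\ref{ex:label} shows that the best efficient ratio for the classes of Theorem~\ref{thm:sym} tends to zero with $d$, unless $NP=RP$. We do not know whether its decay is polynomial or exponential. Second, we do not know whether every rigid core that is not split has a deterministic constant-factor algorithm. Third, among classes that are not cores, Theorem~\ref{thm:general} does not identify those that admit a constant ratio.

\end{document}
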